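\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}
\newcommand{\dopt}{\delta_{\mathrm{opt}}}
\newcommand{\ebar}{\bar\epsilon}

\title{Pure Differential Privacy and Sharp Noise Thresholds\\ for Shuffled PNSGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the last iterate of projected noisy stochastic gradient descent (PNSGD) on a shuffled dataset of size $n$, for smooth, convex, $L$-Lipschitz losses. Sordello, Bu and Dong proved an $(\epsilon,\delta)$ guarantee by averaging over the position of the differing record. Later analyses improve its parameters, but keep $\delta$ positive. We prove that the unmodified algorithm satisfies \emph{pure} differential privacy with the optimal rate $\epsilon=O(1/n)$, for both Laplace and Gaussian noise. We then determine how fast the noise can decrease with $n$. When the other parameters are fixed and the domain is at least three gradient steps wide, the worst-case pure privacy loss vanishes above the scale $v=2L/\log n$ for Laplace noise, or $\sigma=2L/\sqrt{\log n}$ for Gaussian noise, and diverges below it. The constant $2$ is exact in both cases. We also find the Gaussian threshold in arbitrary dimension, and the best $\delta$ at lower noise levels, up to constant factors. The pure guarantee is uniform in the number of epochs.
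\end{abstract}

\section{Introduction}
\label{sec:intro}

Differential privacy (DP) \citep{dwork2006} limits how much the output of an algorithm can depend on one record. An iterative algorithm is often more private than its individual steps. Two reasons are that its intermediate states are hidden, which gives amplification by iteration \citep{feldman2018}, and that its records are read in a secret random order, which gives amplification by shuffling \citep{erlingsson2019}. Shuffled PNSGD has both features. We show that together they give a guarantee which neither gives alone: for every record, $\delta=0$ and $\epsilon\to0$ as the dataset grows.

We first fix the setting. Two datasets $D\sim D'$ of size $n$ are neighbors if they differ in one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
\[
\P(\mathcal M(D)\in\A)\le e^\epsilon\,\P(\mathcal M(D')\in\A)+\delta
\]
for all $D\sim D'$ and all events $\A$. The case $\delta=0$ is called pure DP.

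Let $\K\subset\R^d$ be compact and convex, with diameter $D_\K>0$ and Euclidean projection $\Pi$. Each loss $\ell(\cdot,x)$ is $\beta$-smooth and $\rho$-strongly convex, with $\rho\ge0$, and its gradient has norm at most $L$ on $\K$. The learning rate satisfies $\eta\le2/(\beta+\rho)$, so a gradient step is Lipschitz with constant $M=\sqrt{1-2\eta\beta\rho/(\beta+\rho)}\le1$. PNSGD draws $w_0$ from a data-independent law $\mu_0$ on $\K$, computes
\[
w_t=\Pi\big(w_{t-1}-\eta(\nabla\ell(w_{t-1},x_t)+Z_t)\big),\qquad t=1,\dots,n,
\]
and releases $w_n$. The $Z_t$ are independent. They are either $N(0,\sigma^2I_d)$, or Laplace with density $e^{-|z|/v}/(2v)$, in which case $d=1$. Shuffled PNSGD first permutes the records uniformly at random.

Our bounds depend on the size of a gradient step and the size of the domain, both measured in units of the noise:
\[
r=\frac L\sigma,\qquad R=\frac{D_\K}{\eta\sigma}.
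\]
For Laplace noise, $v$ replaces $\sigma$. We say that update $t$ has \emph{lag} $n-t+1$, so the last update has lag $1$. Let $Q$ be the standard normal tail function, and let $\theta(u)=Q(\epsilon/u-u/2)-e^\epsilon Q(\epsilon/u+u/2)$, with $\theta(0)=0$. The following result is our starting point.

\begin{theorem}[\citealp{asoodeh2020}, Theorems 3 and 4; \citealp{sordello2021}, Theorem 2]
\label{thm:old}
Let $\epsilon\ge0$. Put $A=\theta(2r)$ and $B=\theta(MR)$ for Gaussian noise, and $A=(1-e^{\epsilon/2-r})_+$ and $B=(1-e^{(\epsilon-MR)/2})_+$ for Laplace noise. With a fixed order, PNSGD is $(\epsilon,AB^{k-1})$-DP for the record at lag $k$. Shuffled PNSGD is $(\epsilon,\delta)$-DP with
\begin{equation}
\label{eq:old}
\delta=\frac{A(1-B^n)}{n(1-B)}.
\end{equation}
\end{theorem}

\citet{sordello2021} also give noise schedules, with
\begin{equation}
\label{eq:schedules}
v(n)\sim\frac{MD_\K}{2\eta\log n}\qquad\text{and}\qquad
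\sigma(n)\sim\frac{MD_\K}{2\eta\sqrt{2\log n}},
\end{equation}
along which \eqref{eq:old} converges to a positive constant.

The bound \eqref{eq:old} remains valid if the permutation is published, so it makes no use of its secrecy. In Section~\ref{sec:shuffled} we use that secrecy to replace the exponent $n$ in \eqref{eq:old} by a smaller integer, which is zero once $n$ is large. In Section~\ref{sec:asymptotic} we prove lower bounds and locate the noise level at which pure DP breaks down. Section~\ref{sec:epochs} treats several epochs.

\section{Related Work}
\label{sec:related}

The fixed-order part of Theorem~\ref{thm:old} can be sharpened by accounting for the noise of many steps at once. This was done in R\'enyi DP by \citet{feldman2018} and in $f$-DP by \citet{bok2024}, and recently for hockey-stick contraction coefficients by \citet{daeijavad2026}. For Gaussian noise and convex losses, averaging such bounds over the position gives $\delta=\frac1n\sum_{k\le n}\theta(2r/\sqrt k)$. This is always positive, and it is of order at least $r^2/n$ for fixed $\epsilon$ and $1\le r^2\le n$. \citet{ye2022} and \citet{chien2024} treat shuffling with hidden states by averaging exponentiated R\'enyi divergences, which gives R\'enyi bounds of order at least $1/n$ at a fixed noise level and batch size. Our pure bound implies $O(q/n^2)$ at every R\'enyi order $q$ \citep{bun2016}. For independently sampled batches, \citet{altschuler2022} and \citet{asoodeh2023} prove R\'enyi and approximate DP bounds that stay bounded over time.

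Amplification by shuffling does use the secrecy of the order. For steps that are $\epsilon_0$-DP with $\epsilon_0\geq 1$, \citet{feldman2021,feldman2023} obtain $\epsilon=O(\sqrt{e^{\epsilon_0}\log(1/\delta)/n})$ when this quantity is small; see \citet{takagi2026} for randomizers that are not pure. For Laplace PNSGD, where $\epsilon_0=2r$, this already gives approximate DP down to the scale $v=2L/\log n$. It protects the entire trajectory, and for that reason it needs $\delta>0$ and has rate $n^{-1/2}$. For the last iterate we obtain $\delta=0$ and, up to factors that depend on $r$ and $R$ polynomially, the square of their $\epsilon$.

Pure DP has been obtained from mixing or bounded support in other ways. \citet{balle2019} show that uniformly mixing kernels amplify it. \citet{lin2025} convert approximate DP to pure DP through additional randomization. \citet{chen2022} and \citet{hu2024} study one-step Gaussian mechanisms with bounded support. We know of no earlier pure guarantee for shuffled PNSGD that vanishes with $n$, and of no sharp noise threshold for one.

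Several of our tools have precedents. The duplicated record in Lemma~\ref{lem:shuffle} is in the spirit of the clones of \citet{feldman2021}. The use of H\"older's inequality in Lemma~\ref{lem:ratio} is the known passage from R\'enyi bounds to the Harnack inequality of \citet{wang1997}; see \citet{altschuler2025}. The resulting estimate is a discrete analogue of the gradient bound of \citet{hamilton1993}. Lemma~\ref{lem:walk} is the classical duality between reflected and absorbed walks \citep{siegmund1976}. Clamped walks were used for privacy lower bounds by \citet{altschuler2022}.

\section{Shuffled PNSGD}
\label{sec:shuffled}

From now on we divide the iterates by $\eta\sigma$, or by $\eta v$. Then $\K$ has diameter $R$, the noise $Z$ has unit scale, and an update with record $x$ is $w\mapsto\Pi(\psi_x(w)+Z)$, where
\[
\|\psi_x(w)-w\|\le r,\qquad \|\psi_x(w)-\psi_x(w')\|\le\|w-w'\|\qquad(w,w'\in\K).
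\]
We write $K_x$ for the Markov kernel of this update, and $\K_r$ for the convex set of points within distance $r$ of $\K$. Define
\[
(\lambda_1,\Gamma)=
\begin{cases}
(1,\ 2r)&\text{for Laplace noise},\\
(R+2r+\sqrt d,\ \ 4r^2+20r\sqrt d)&\text{for Gaussian noise},
\end{cases}
\]
and
\[
\Lambda=2\lambda_1+24R\log(1+3R),\qquad \ebar=\frac{2r\Lambda}{n}.
\]
With $\omega(u)=\min\{\sqrt{2u},u/2\}$, define also
\begin{equation}
\label{eq:lambda}
\lambda_k=\min\Big\{\lambda_{k-1},\ \min_{1\le i<k}\frac{\omega(R\lambda_i)}{\sqrt{k-i}}\Big\}\quad(k\ge2),
\qquad \epsilon_k=\min\{2r\lambda_k,\ \Gamma+10\ebar\}\quad(k\ge1).
\end{equation}
Finally, for $u,\epsilon\ge0$ let $\phi_\epsilon(u)=\max\{e^u-e^\epsilon,\ 1-e^{\epsilon-u}\}$. The first entry is the maximum if $u\ge\epsilon$, and the second is the maximum otherwise. Checking each entry gives
\begin{equation}
\label{eq:phi}
\phi_\epsilon(u)\le(e^u-1)-(e^\epsilon-1)e^{-u}\le ue^u-(e^\epsilon-1)e^{-u}.
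\end{equation}

\begin{theorem}
\label{thm:main}
Shuffled PNSGD, with Laplace or Gaussian noise, has the following guarantees.
\begin{enumerate}
\item[(a)] If $\epsilon\ge0$ and $k_0\in\{0,\dots,n\}$ satisfy $\sum_{k=k_0+1}^n\phi_\epsilon(\epsilon_k)\le0$, it is $(\epsilon,\delta)$-DP with
\[
\delta=\frac{A(1-B^{k_0})}{n(1-B)}.
\]
\item[(b)] It is $(\epsilon,0)$-DP with
\begin{equation}
\label{eq:main}
\epsilon=\log\big(1+\ebar\,e^{\Gamma+11\ebar}\big)\le\frac{24\,r\Lambda\,e^\Gamma}{n}.
\end{equation}
\end{enumerate}
\end{theorem}

The choice $k_0=n$ is always allowed and gives \eqref{eq:old}, so the theorem is never weaker than Theorem~\ref{thm:old}. The diameter does not appear in the exponent $\Gamma$, which is what will make the noise thresholds sharp.

The proof has three parts. We show that positions with a small privacy loss compensate for positions with a large one. We then show that the losses are summable over the lag. Last, we cap the largest losses by shuffling the other records.

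Let $x,x'$ be the records in which $D,D'$ differ, and let $\Z$ be the set of all records in the two datasets. Let $\pi=(\pi_1,\dots,\pi_{n-1})$ be a uniformly random ordering of the common records. Inserting $z\in\Z$ at lag $k$ gives
\[
\pi[k,z]=(\pi_1,\dots,\pi_{n-k},z,\pi_{n-k+1},\dots,\pi_{n-1}).
\]
For a function $h:\Z^n\to[0,\infty)$, put
\[
p_k=\E h(\pi[k,x]),\quad p_k'=\E h(\pi[k,x']),\quad
U_k=\E\max_{z\in\Z}h(\pi[k,z]),\quad V_k=\E\min_{z\in\Z}h(\pi[k,z]).
\]
Unless we say otherwise, $h$ is the probability that PNSGD on the given sequence outputs a point of a fixed event $\A$. The probabilities of $\A$ under shuffled PNSGD are then $\frac1n\sum_kp_k$ and $\frac1n\sum_kp'_k$.

\begin{lemma}
\label{lem:shuffle}
Let $h\ge0$ be arbitrary and let $I\subseteq\{1,\dots,n\}$. Suppose that $u_k\ge0$ and $U_k\le e^{u_k}V_k$ for $k\in I$. If $\sum_{k\in I}\phi_\epsilon(u_k)\le0$, then $\sum_{k\in I}(p_k-e^\epsilon p_k')\le0$.
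\end{lemma}

\begin{proof}
We claim that $V_k\le U_j$ for all $j,k$. This is clear if $j=k$. Otherwise, place one uniformly chosen common record at both lags $j$ and $k$, and put the other $n-2$ common records in uniformly random order. Deleting either copy leaves a uniform ordering of the common records. So the expectation of $h$ on this sequence lies in both $[V_k,U_k]$ and $[V_j,U_j]$, which proves the claim.

It follows that $c=\max_kV_k$ lies in every interval $[V_k,U_k]$. Now $p_k-e^\epsilon p'_k\le U_k-e^\epsilon V_k$. If $u_k\ge\epsilon$, this is at most $(e^{u_k}-e^\epsilon)V_k\le c\,\phi_\epsilon(u_k)$. If $u_k<\epsilon$, it is at most $(1-e^{\epsilon-u_k})U_k\le c\,\phi_\epsilon(u_k)$, because the coefficient of $U_k$ is negative. Summing over $I$ finishes the proof.
\end{proof}

The condition in Lemma~\ref{lem:shuffle} cannot be weakened. Let all common records equal $y$, and let $h$ be a product with one factor $a_k$ for each lag. Take $a_k(x)=e^{u_k}$ and $a_k(x')=1$. Take $a_k(y)=1$ if $u_k\ge\epsilon$, and $a_k(y)=e^{u_k}$ otherwise. Then $p_k-e^\epsilon p'_k=\phi_\epsilon(u_k)\prod_ja_j(y)$ for every $k$.

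To obtain pure guarantees at each lag we use the following case of Theorem 22 of \citet{feldman2018}. Let $Y_1=m+Z_1$ and $Y_{i+1}=\chi_i(Y_i)+Z_{i+1}$, where the maps $\chi_i$ are $1$-Lipschitz. Define $Y'_i$ in the same way from $m'$. Then the R\'enyi divergence of each order $q>1$ satisfies
\begin{equation}
\label{eq:pabi}
D_q(Y_j\|Y_j')\le j\sup_{\|e\|\le\|m-m'\|/j}D_q(Z+e\|Z)\le\frac{q\|m-m'\|^2}{2j}.
\end{equation}
The second inequality uses $D_q(Z+e\|Z)\le q\|e\|^2/2$. This is an identity for Gaussian noise. For Laplace noise it holds because a log-likelihood ratio bounded in absolute value by $u$ gives $D_q\le qu^2/2$ \citep{bun2016}.

\begin{lemma}
\label{lem:ratio}
Suppose that $D_q(\mu\|\mu')\le qb^2/2$ for all $q>1$, where $b\ge0$. If $F>0$ and $\sup\log F-\inf\log F\le u$, then $\E_\mu F\le e^{b\,\omega(u)}\,\E_{\mu'}F$.
\end{lemma}

\begin{proof}
Let $c(p)=\log\E_{\mu'}F^p$. Then $c'(p)$ and $c''(p)$ are the mean and variance of $\log F$ under a tilted law. Hence $pc'(p)-c(p)\le pu$, and also $pc'(p)-c(p)=\int_0^psc''(s)\,ds\le p^2u^2/8$. For $p\ge1$ the derivative of $c(p)/p$ is therefore at most $\min\{u,u^2/8\}=\omega(u)^2/2$. H\"older's inequality with $q=p/(p-1)$ gives
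\[
\log\E_\mu F\le\frac{c(p)}p+\frac{q-1}{q}D_q(\mu\|\mu')
\le c(1)+\frac{(p-1)\omega(u)^2}2+\frac{b^2}{2(p-1)}.
\]
Now take the infimum over $p>1$.
\end{proof}

\begin{lemma}
\label{lem:lipschitz}
Fix an event $\A$ and the records at lags $k-1,\dots,1$. Let $H_k(m)$ be the probability of $\A$ when the update at lag $k$ produces $\Pi(m+Z)$. Then
\[
H_k(m)\le e^{\lambda_k\|m-m'\|}H_k(m')\qquad(m,m'\in\K_r).
\]
Consequently, changing the record at lag $k$ multiplies the probability of $\A$ by at most $e^{2r\lambda_k}$. Moreover, $\sum_{k\ge1}\lambda_k\le\Lambda$.
\end{lemma}

\begin{proof}
For $k=1$ and Laplace noise, the claim follows from the form of the density. For $k=1$ and Gaussian noise, it follows from Lemma~\ref{lem:density}(c) in Appendix~\ref{app:density}, since $\|m-a\|\le R+r$ for $m\in\K_r$ and $a\in\K$. If $H_1$ vanishes identically there is nothing to prove, so assume it is positive.

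Let $i<k$, let $z$ be the record at lag $i$, and put $F=H_i\circ\psi_z$. By induction, $\log F$ is $\lambda_i$-Lipschitz on $\K$, so its oscillation is at most $R\lambda_i$. We have $H_k(m)=\E F(\Pi Y_{k-i})$ for a process $Y$ as in \eqref{eq:pabi}, whose maps are projections followed by gradient steps. Lemma~\ref{lem:ratio} shows that $\log H_k$ is Lipschitz with constant $\omega(R\lambda_i)/\sqrt{k-i}$. For $i=k-1$, the formula $H_k(m)=\E F(\Pi(m+Z))$ also gives the constant $\lambda_{k-1}$. This proves the first claim. Changing a record moves $m$ by at most $2r$, which proves the second.

For the sum, put $s_i=2^i\lambda_{2^i}$. Since $\lambda_k$ is nonincreasing, $\sum_k\lambda_k\le\sum_{i\ge0}s_i$. By \eqref{eq:lambda},
\[
s_{i+1}\le\min\big\{\sqrt{8Rs_i},\ R2^{-i/2}s_i\big\}\le\frac{s_i}2+4R\,\mathbf 1\{2^i<4R^2\}.
\]
The indicator is nonzero for at most $2\log_2(1+3R)$ indices $i\ge0$. Summing gives $\sum_is_i\le2\lambda_1+16R\log_2(1+3R)\le\Lambda$.
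\end{proof}

For Gaussian noise, $2r\lambda_1$ grows with the diameter, because a long jump in the last update is very informative about its record. After shuffling, however, the same jump could have been made in three shorter steps, using two records taken from the start of the epoch. The next lemma, proved in Appendix~\ref{app:cap}, makes this precise.

\begin{lemma}
\label{lem:cap}
For Gaussian noise, every event $\A$ and every $k\le n$, we have $U_k\le e^{\Gamma+10\ebar}\,V_k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:lipschitz} and~\ref{lem:cap} give $U_k\le e^{\epsilon_k}V_k$ for all $k$. For Laplace noise the first lemma is enough, since $2r\lambda_k\le\Gamma$.

For (a), Lemma~\ref{lem:shuffle} gives $\sum_{k>k_0}(p_k-e^\epsilon p_k')\le0$. For $k\le k_0$, Theorem~\ref{thm:old} gives $p_k-e^\epsilon p_k'\le AB^{k-1}$. Add these inequalities and divide by $n$.

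For (b), Lemma~\ref{lem:lipschitz} gives $\sum_{k\le n}\epsilon_k\le n\ebar$. By \eqref{eq:phi} and Jensen's inequality,
\[
\frac1n\sum_{k=1}^n\phi_\epsilon(\epsilon_k)\le\ebar\,e^{\Gamma+10\ebar}-(e^\epsilon-1)e^{-\ebar}.
\]
The right side is zero for the $\epsilon$ in \eqref{eq:main}, so $k_0=0$ is allowed. Finally, $\epsilon\le11\ebar+\log(1+\ebar e^\Gamma)\le12\ebar e^\Gamma$.
\end{proof}

\section{Asymptotic Analysis of the Optimal Noise Level}
\label{sec:asymptotic}

We now compare Theorem~\ref{thm:main} with the true privacy of the algorithm. Fix $n,d,L,D_\K,\eta$ and the noise. Let $\eopt$ be the smallest $\epsilon$ for which shuffled PNSGD is $(\epsilon,0)$-DP for all domains, initial laws and convex losses allowed in Section~\ref{sec:intro}. Let $\dopt(\epsilon)$ be the smallest $\delta$ for which it is $(\epsilon,\delta)$-DP over the same class.

All our lower bounds use linear losses, which are $\beta$-smooth for every $\beta$. On $\K=[0,R]$, a record is then a constant drift in $[-r,r]$, and PNSGD is a clamped random walk. Such an example is available in every dimension, by taking $\K$ to be a segment.

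\begin{lemma}
\label{lem:walk}
Let $w_0=0$ and $w_t=\Pi_{[0,R]}(w_{t-1}+\xi_t)$. Put $S_j=\xi_n+\dots+\xi_{n-j+1}$, and let $0<u\le R$. Then $w_n\ge u$ if and only if there is $j\le n$ with $S_j\ge u$ and $S_i\ge u-R$ for all $i<j$. If the $\xi_t$ are i.i.d.\ and $\E e^{\tau\xi_1}\le1$ for some $\tau>0$, then $\P(w_n\ge u)\le e^{-\tau u}$.
\end{lemma}

\begin{proof}
We have $w_n\ge u$ exactly when $w_{n-1}\ge u-\xi_n$. This holds if $\xi_n\ge u$ and fails if $\xi_n<u-R$. Otherwise it is the same question at time $n-1$ and level $u-\xi_n\in(0,R]$. Induction proves the first claim. The second follows from the maximal inequality for the supermartingale $e^{\tau S_j}$.
\end{proof}

Suppose that all records of $D'$ have the same drift, and that in $D$ one of them is replaced by the drift $+r$. Take $h=\E F(w_n)$ with $F$ nonnegative and nondecreasing. Then $p_k'=p'$ does not depend on $k$. Since $w_n$ is nondecreasing in each increment, $p_k\ge p'$. Pure DP bounds the ratio of expectations of $F$, so for every $J\le n$,
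\begin{equation}
\label{eq:lower}
e^{\eopt}-1\ge\frac1n\sum_{k=1}^J\Big(\frac{p_k}{p'}-1\Big).
\end{equation}

\subsection{Laplace Noise}

\begin{theorem}
\label{thm:laplace}
For Laplace noise, $e^{\eopt}-1\ge(e^r-1)/n$. Moreover, let $v=(c+o(1))L/\log n$ with $c>0$, and suppose that $1\le D_\K/(\eta L)\le n^{o(1)}$. Then
\[
e^{\eopt}-1=n^{2/c-1+o(1)}.
\]
In particular, $\eopt\to0$ if $c>2$, and $\eopt\to\infty$ if $c<2$.
\end{theorem}

\begin{proof}
Let the records of $D'$ have drift $-r$, and use \eqref{eq:lower} with $J=1$. For $u\ge0$ we have $\P(Z\ge u-r)\ge e^r\,\P(Z\ge u+r)$. So $F=\mathbf 1\{w=R\}$ gives $p_1/p'\ge e^r$, which is the first claim.

In the asymptotic regime, $\ebar=n^{-1+o(1)}$ and $e^\Gamma=n^{2/c+o(1)}$. The upper bound thus follows from \eqref{eq:main}. For the lower bound, note that $R\ge r$, and that $r\ge3$ for large $n$. Take $F=\mathbf 1\{w\ge r\}$, so that $p_1\ge1/2$. With $\tau=1-1/r$,
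\[
\E e^{\tau(Z-r)}=\frac{e^{1-r}}{1-\tau^2}\le re^{1-r}\le\frac12.
\]
By Lemma~\ref{lem:walk} and Markov's inequality,
\[
p'\le\sum_{j=1}^n\P(S_j\ge r)\le e^{-\tau r}\sum_{j\ge1}(re^{1-r})^j\le2re^{2-2r}.
\]
Hence $p_1/p'\ge e^{2r}/(30r)=n^{2/c+o(1)}$.
\end{proof}

\subsection{Gaussian Noise}

For Gaussian noise we also determine the dependence on the learning rate and on the dimension.

\begin{theorem}
\label{thm:gaussian}
Consider Gaussian noise and fix $\alpha\in[0,1)$.
\begin{enumerate}
\item[(a)] Let $\sigma=(c+o(1))L/\sqrt{\log n}$ with $c>0$. Suppose that $d=o(\log n)$ and $3\le D_\K/(\eta L)=n^{\alpha+o(1)}$. Then
\[
e^{\eopt}-1=n^{4/c^2+\alpha-1+o(1)}.
\]
In particular, $\eopt\to0$ if $c>2/\sqrt{1-\alpha}$, and $\eopt\to\infty$ if $c<2/\sqrt{1-\alpha}$.
\item[(b)] Let $d$ be arbitrary. Suppose that $0<\epsilon\le1$, $N=n\epsilon\ge2$ and $D_\K/(\eta L)\le N^\alpha$, and put
\[
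\sigma_0=\frac{L}{\sqrt{\log N}}+\frac{L\sqrt d}{\log N}.
\]
Then $\eopt\le\epsilon$ if $\sigma\ge C_\alpha\sigma_0$, where $C_\alpha$ depends only on $\alpha$. Conversely, $\eopt>\epsilon$ if $\sigma<\sigma_0/16$.
\end{enumerate}
\end{theorem}

Fixed parameters correspond to $\alpha=0$, and the usual one-pass learning rate $\eta\propto n^{-1/2}$ corresponds to $\alpha=1/2$. The proof uses three lower bounds, which are established in Appendix~\ref{app:lower}.

\begin{lemma}
\label{lem:lower}
For Gaussian noise,
\begin{enumerate}
\item[(i)] $e^{\eopt}-1\ge Re^{4r^2}/(400r^3n)$, provided that $r\ge2$ and $3\le R/r\le n$;
\item[(ii)] $e^{\eopt}-1\ge(e^{(r^2+r\sqrt d)/4}-1)/n$;
\item[(iii)] $\eopt\ge2rR/n$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
Recall that $R/r=D_\K/(\eta L)$. In (a), $\ebar=n^{\alpha-1+o(1)}\to0$, and both $e^\Gamma$ and $e^{4r^2}$ equal $n^{4/c^2+o(1)}$. The claim follows from \eqref{eq:main} and Lemma~\ref{lem:lower}(i).

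In (b), suppose that $\sigma\ge C\sigma_0$ with $C\ge1$. Then $r^2$ and $r\sqrt d$ are at most $(\log N)/C$, and $R\le rN^\alpha$. Hence $\Gamma\le24(\log N)/C$ and $r\Lambda\le C'N^\alpha(\log N)^2/C$, for a universal $C'$. By \eqref{eq:main},
\[
\eopt/\epsilon\le24C'C^{-1}N^{\alpha-1+24/C}(\log N)^2.
\]
For $C$ large enough in terms of $\alpha$, this is at most $1$ for all $N\ge2$. Conversely, if $\eopt\le\epsilon$, Lemma~\ref{lem:lower}(ii) gives $e^{(r^2+r\sqrt d)/4}\le1+2N\le N^3$. Then $\sigma_0/\sigma=r/\sqrt{\log N}+r\sqrt d/\log N\le\sqrt{12}+12<16$.
\end{proof}

Parts (ii) and (iii) of the lemma also cover large noise. If $\sigma\ge L\sqrt d$, then $\Gamma\le24$, and for every $n$ and $\eta$,
\begin{equation}
\label{eq:highnoise}
\frac{r(R+\sqrt d)}n\ \lesssim\ \eopt\ \lesssim\ \frac{r\big(R\log(2+R)+\sqrt d\big)}n,
\end{equation}
with universal constants.

\subsection{Noise Below the Thresholds}

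Below the thresholds, a fixed $\epsilon$ requires $\delta>0$. Lemma~\ref{lem:shuffle} remains useful there. It improves the order $r^2/n$ given by averaging by a logarithmic factor, and the improved order is optimal. The proof is in Appendix~\ref{app:delta}.

\begin{theorem}
\label{thm:delta}
For each $\epsilon>0$ there is $t_0$, depending only on $\epsilon$, such that the following holds for both noises. If $t=\log(n/r^2)\ge t_0$, then
\[
\dopt(\epsilon)\le\frac{257\,r^2}{n\log(n/r^2)}.
\]
Suppose in addition that $D_\K\ge\eta L$, and that $r^2\ge32t$ for Gaussian noise or $r\ge8t$ for Laplace noise. Then
\[
\dopt(\epsilon)\ge\frac{r^2}{256\,n\log(n/r^2)}.
\]
\end{theorem}

We can now return to the schedules \eqref{eq:schedules}, with $\epsilon>0$ and all other parameters fixed and $M>0$. The bound \eqref{eq:old} has a positive limit along them. By Theorem~\ref{thm:delta}, the true $\delta$ is $O((\log n)/n)$ for Laplace noise and $O(1/n)$ for Gaussian noise. By Theorems~\ref{thm:laplace} and~\ref{thm:gaussian}, it is exactly zero for all large $n$ if $MD_\K>4\eta L$ in the Laplace case, or $MD_\K>4\sqrt2\,\eta L$ in the Gaussian case.

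\section{Multiple Epochs Composition}
\label{sec:epochs}

If the state is released after each independently shuffled epoch, the pure guarantees of Theorem~\ref{thm:main} add up. If it stays hidden, all the earlier epochs together cost no more than $\ebar$.

\begin{theorem}
\label{thm:epochs}
Run PNSGD for any number of epochs and release only the final iterate. Suppose that each epoch reads every record once, in a data-independent order, and that the last order is uniform and independent of the earlier ones. Then the algorithm is $(\epsilon+\ebar,0)$-DP, with $\epsilon$ as in \eqref{eq:main}.
\end{theorem}

\begin{proof}
Consider a hybrid run that uses $D'$ in the last epoch and $D$ before it. This run and the run on $D$ enter the last epoch with the same law. By Theorem~\ref{thm:main}, their output probabilities differ by a factor of at most $e^\epsilon$.

To compare the hybrid with the run on $D'$, condition on all the orders and change the remaining occurrences of $x$ one at a time. The occurrence $j$ epochs before the last has lag greater than $jn$. Since $\lambda_k$ is nonincreasing, Lemma~\ref{lem:lipschitz} bounds the total change in log-probability by $2r\sum_{j\ge1}\lambda_{jn}\le\frac{2r}n\sum_{k\ge1}\lambda_k\le\ebar$.
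\end{proof}

\section{Conclusion}

When both the order of the data and the intermediate states are hidden, PNSGD satisfies pure DP at rate $1/n$, for any number of epochs. For one epoch we found the exact Laplace and Gaussian noise scales at which this guarantee breaks down, and the optimal order of $\delta$ once the noise is a constant factor smaller.

Some gaps remain. The two sides of \eqref{eq:highnoise} differ by a factor of up to $\log(2+R)$. The exact Gaussian constant is proved only for $d=o(\log n)$. The lower bounds use linear losses, so a fixed amount of strong convexity may allow better guarantees. Finally, we did not optimize the numerical constants outside the leading term of $\Gamma$. At moderate sample sizes, part (a) of Theorem~\ref{thm:main} should be evaluated directly in place of \eqref{eq:main}.

\begin{thebibliography}{99}
\small

\bibitem[Altschuler and Chewi(2025)]{altschuler2025}
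J.~M. Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. \emph{IEEE Transactions on Information Theory}, 71(1):90--113, 2025.

\bibitem[Altschuler and Talwar(2022)]{altschuler2022}
J.~M. Altschuler and K.~Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. In \emph{NeurIPS}, 2022.

\bibitem[Asoodeh and Diaz(2023)]{asoodeh2023}
S.~Asoodeh and M.~Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.

\bibitem[Asoodeh et~al.(2020)]{asoodeh2020}
S.~Asoodeh, M.~Diaz, and F.~P. Calmon. Privacy amplification of iterative algorithms via contraction coefficients. In \emph{ISIT}, 2020.

\bibitem[Balle et~al.(2019)]{balle2019}
B.~Balle, G.~Barthe, M.~Gaboardi, and J.~Geumlek. Privacy amplification by mixing and diffusion mechanisms. In \emph{NeurIPS}, 2019.

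\bibitem[Bok et~al.(2024)]{bok2024}
J.~Bok, W.~Su, and J.~M. Altschuler. Shifted interpolation for differential privacy. arXiv:2403.00278, 2024.

\bibitem[Bun and Steinke(2016)]{bun2016}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[Chen and Hale(2022)]{chen2022}
B.~Chen and M.~Hale. The bounded Gaussian mechanism for differential privacy. arXiv:2211.17230, 2022.

\bibitem[Chien and Li(2024)]{chien2024}
E.~Chien and P.~Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068, 2024.

\bibitem[Daeijavad and Asoodeh(2026)]{daeijavad2026}
A.~Daeijavad and S.~Asoodeh. Exponentially sharp mixing bounds for non-convex projected Langevin Monte Carlo. arXiv:2612.19641, 2026.

\bibitem[Dwork et~al.(2006)]{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

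\bibitem[Erlingsson et~al.(2019)]{erlingsson2019}
\'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and A.~Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. In \emph{SODA}, 2019.

\bibitem[Feldman et~al.(2018)]{feldman2018}
V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta. Privacy amplification by iteration. In \emph{FOCS}, 2018. arXiv:1808.06651.

\bibitem[Feldman et~al.(2021)]{feldman2021}
V.~Feldman, A.~McMillan, and K.~Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In \emph{FOCS}, 2021.

\bibitem[Feldman et~al.(2023)]{feldman2023}
V.~Feldman, A.~McMillan, and K.~Talwar. Stronger privacy amplification by shuffling for R\'enyi and approximate differential privacy. In \emph{SODA}, 2023.

\bibitem[Hamilton(1993)]{hamilton1993}
R.~S. Hamilton. A matrix Harnack estimate for the heat equation. \emph{Communications in Analysis and Geometry}, 1:113--126, 1993.

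\bibitem[Hu et~al.(2024)]{hu2024}
S.~Hu, S.~Mahloujifar, V.~Smith, K.~Chaudhuri, and C.~Guo. Privacy amplification for the Gaussian mechanism via bounded support. arXiv:2403.05598, 2024.

\bibitem[Lin et~al.(2025)]{lin2025}
Y.~Lin, E.~Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

\bibitem[Siegmund(1976)]{siegmund1976}
D.~Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Annals of Probability}, 4:914--924, 1976.

\bibitem[Sordello et~al.(2021)]{sordello2021}
M.~Sordello, Z.~Bu, and J.~Dong. Privacy amplification via iteration for shuffled and online PNSGD. arXiv:2106.11767, 2021.

\bibitem[Takagi and Liew(2026)]{takagi2026}
S.~Takagi and S.~P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.

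\bibitem[Wang(1997)]{wang1997}
F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probability Theory and Related Fields}, 109:417--424, 1997.

\bibitem[Ye and Shokri(2022)]{ye2022}
J.~Ye and R.~Shokri. Differentially private learning needs hidden state (or much faster convergence). In \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix

\section{The Density of a Projected Gaussian}
\label{app:density}

Write $\nu(y)=y-\Pi y$. We use three standard facts about convex projections. The map $\nu$ is $1$-Lipschitz. For $w\in\K$ we have $\langle w-\Pi y,\nu(y)\rangle\le0$. For $s\ge0$ we have $\Pi(\Pi y+s\nu(y))=\Pi y$.

The measure $(2\pi)^{-d/2}e^{-\|\nu(y)\|^2/2}dy$ is finite, because $\K$ is compact. Let $\zeta$ be its image under $\Pi$. Let $\E_a$ denote expectation under its normalized conditional law given $\Pi y=a$. Expanding $\|y-m\|^2$ at $y=a+\nu$ shows that $\Pi(m+Z)$, for standard Gaussian $Z$, has the following density with respect to $\zeta$:
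\begin{equation}
\label{eq:g}
g(m,a)=\E_a\,e^{\|\nu\|^2/2-\|a+\nu-m\|^2/2}=e^{-\|m-a\|^2/2}\,\E_a\,e^{\langle m-a,\nu\rangle}.
\end{equation}

\begin{lemma}
\label{lem:density}
For $\zeta$-almost every $a$ the following hold.
\begin{enumerate}
\item[(a)] $\log g(m,a)\ge-\frac12\|m-a\|^2-\sqrt d\,\|m-a\|$ for all $m$.
\item[(b)] $\log g(m,a)\le r^2-\frac13\|w-a\|^2+\frac d2\log\frac32$ whenever $w\in\K$ and $\|m-w\|\le r$.
\item[(c)] $\|\nabla_m\log g(m,a)\|\le\|m-a\|+r+\sqrt d$ for all $m\in\K_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\ge0$, the map $T_s(y)=y+s\nu(y)$ is a bijection of $\R^d$. It preserves $\Pi y$ and multiplies $\nu(y)$ by $1+s$. It is $(1+s)$-Lipschitz, so it multiplies volumes by at most $(1+s)^d$. Hence, for every Borel set $\A\subseteq\K$, with $G=\Pi^{-1}(\A)$, and every measurable $f\ge0$,
\begin{equation}
\label{eq:dilation}
\int_Gf(y)\,dy\le(1+s)^d\int_Gf(T_sy)\,dy.
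\end{equation}
For $0<\tau<1$, take $f=e^{-\tau\|\nu\|^2/2}$ and $1+s=\tau^{-1/2}$. Since $\A$ is arbitrary, for almost every $a$ and all rational $\tau\in(0,1)$ we get
\begin{equation}
\label{eq:moment}
\E_a\,e^{(1-\tau)\|\nu\|^2/2}\le\tau^{-d/2}.
\end{equation}
Applying Jensen's inequality and letting $\tau\uparrow1$ gives $\E_a\|\nu\|^2\le d$. Part (a) now follows from \eqref{eq:g} and Jensen's inequality.

For (b), we have
\[
\|a-w\|^2+\|\nu\|^2\le\|a+\nu-w\|^2\le\tfrac32\|a+\nu-m\|^2+3r^2.
\]
So \eqref{eq:g} gives $g(m,a)\le e^{r^2-\|w-a\|^2/3}\,\E_ae^{\|\nu\|^2/6}$. Apply \eqref{eq:moment} with $\tau=2/3$.

For (c), fix $m\in\K_r$. Let $Y\sim N(m,I_d)$, $\nu=\nu(Y)$ and $X=\langle Y-m,\nu\rangle$. Then
\[
X=\|\nu\|^2+\langle\Pi Y-\Pi m,\nu\rangle+\langle\Pi m-m,\nu\rangle\ge\|\nu\|^2-r\|\nu\|.
\]
In particular $X$ is bounded below, and it is integrable. If $\P(Y\in G)>0$, then \eqref{eq:dilation} applied to the density of $Y$ gives $\E[e^{-sX}\mid Y\in G]\ge(1+s)^{-d}$. Both sides equal $1$ at $s=0$. Comparing right derivatives gives $\E[X\mid Y\in G]\le d$. Thus $u=\E[\|\nu\|\mid Y\in G]$ satisfies $u^2-ru\le d$, and so $u\le r+\sqrt d$. Since $\A$ is arbitrary,
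\[
\frac{\E_a\big[\|\nu\|e^{\langle m-a,\nu\rangle}\big]}{\E_a\,e^{\langle m-a,\nu\rangle}}\le r+\sqrt d
\]
for almost every $a$. By \eqref{eq:moment} the left side is continuous in $m$. Using a countable dense set of $m$, we see that one null set serves all $m\in\K_r$. Differentiating \eqref{eq:g} now gives (c).
\end{proof}

\section{Proof of Lemma~\ref{lem:cap}}
\label{app:cap}

Put $\lambda=\Lambda/n$, $b=\sqrt d+\lambda$ and $\kappa=2\lambda(r+\sqrt d)+\lambda^2$. Then $\Gamma+10\ebar=4r^2+20rb$. Lemma~\ref{lem:lipschitz} and monotonicity give $\lambda_k\le\Lambda/k$. If $k\ge n-1$, then $2r\lambda_k\le4r\lambda\le20rb$, and that lemma already proves the claim. So assume $k\le n-2$.

\paragraph{One step against three.}
Fix $w\in\K$, a point $a$ for which Lemma~\ref{lem:density} holds, and arbitrary records $z,z',y_1,y_2,y_3$. Let $g_1,g_1',g_3$ be the densities at $a$ of
\[
K_z(w,\cdot),\qquad K_{z'}(w,\cdot),\qquad K_{y_1}K_{y_2}K_{y_3}(w,\cdot),
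\]
respectively. Put $u=\|w-a\|$ and $s=u/3+r$.

In the three-step run, let $Y_1,Y_2$ be the first two points before projection. The three Gaussian means are $m_1=\psi_{y_1}(w)$, $m_2=\psi_{y_2}(\Pi Y_1)$ and $m_3=\psi_{y_3}(\Pi Y_2)$, and $g_3=\E g(m_3,a)$. Let $a_i=w+i(a-w)/3\in\K$. Let $\tilde\E$ refer to the law under which $Y_1,Y_2$ are independent with $Y_i\sim N(a_i,I_d)$. Its Kullback--Leibler divergence from the true law is $\frac12\sum_{i=1}^2\tilde\E\|a_i-m_i\|^2$. A change of measure, Jensen's inequality and Lemma~\ref{lem:density}(a) give
\[
\log g_3\ge-\frac12\sum_{i=1}^3\tilde\E\|a_i-m_i\|^2-\sqrt d\;\tilde\E\|a_3-m_3\|.
\]
Here $\|a_1-m_1\|\le s$. For $i=2,3$ we have $\|a_i-m_i\|\le r+\|a_i-Y_{i-1}\|$ and $\tilde\E\|a_i-Y_{i-1}\|^2=u^2/9+d$. Therefore $\tilde\E\|a_i-m_i\|\le s+\sqrt d$ and $\tilde\E\|a_i-m_i\|^2\le s^2+2r\sqrt d+d$. It follows that
\[
-\log g_3\le\tfrac32s^2+(s+2r)\sqrt d+2d.
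\]
Add Lemma~\ref{lem:density}(b) and complete the square in $u$. Since $2+\frac16+\frac12\log\frac32<2.4$, we obtain
\[
\log\frac{g_1}{g_3}\le4r^2+4r\sqrt d+2.4\,d-\frac{(u-3r-\sqrt d)^2}6.
\]
By the definitions of $b$ and $\kappa$, this implies
\begin{equation}
\label{eq:three}
\kappa+\log\frac{g_1}{g_3}\le4r^2+4rb+2.4\,b^2-\frac{(u-3r-\sqrt d)^2}6.
\end{equation}

\paragraph{A kernel inequality.}
We claim that there are $c_1,c_2\ge0$, independent of the records and of the starting point, such that
\begin{equation}
\label{eq:kernel}
K_z\le c_1K_{z'}+c_2e^{-\kappa}K_{y_1}K_{y_2}K_{y_3},\qquad c_1+c_2\le e^{4r^2+20rb}.
\end{equation}
If $b\le5r$, then \eqref{eq:three} allows $c_1=0$ and $c_2=e^{4r^2+16rb}$.

Suppose that $b>5r$, and put $\tilde u=u-1.6\,b$. Lemma~\ref{lem:density}(c), applied on the ball of radius $r$ around $w$, gives
\[
\log(g_1/g_1')\le2r(u+2r+\sqrt d)\le2r(\tilde u+3b).
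\]
If $\tilde u\le6b$, this yields $g_1\le e^{18rb}g_1'$. If $\tilde u>6b$, it yields $g_1-g_1'\le3r\tilde u\,g_1$. In the latter case the right side of \eqref{eq:three} is at most $3.36\,b^2-\tilde u^2/6\le-\tilde u^2/14$. Since $\tilde u>6b\ge6$,
\[
g_1-g_1'\le3r\tilde u\,e^{-\tilde u^2/14}e^{-\kappa}g_3\le2re^{-\kappa}g_3.
\]
So we can take $c_1=e^{18rb}$ and $c_2=2r$. Their sum is at most $e^{20rb}$, which proves \eqref{eq:kernel}.

\paragraph{Removing the two extra steps.}
Let $\tilde\pi$ be obtained from $\pi$ by moving $\pi_1,\pi_2$ to positions $n-k-1,n-k$, keeping the relative order of the other records. This is a fixed rearrangement of positions, so $\tilde\pi$ is also uniform. For $z''\in\Z$, let $F(w)$ be the probability of $\A$ when PNSGD starts at $w$ and reads $\tilde\pi[k,z'']$. Apply \eqref{eq:kernel} at lag $k$ with $(y_1,y_2,y_3)=(\pi_1,\pi_2,z'')$. The resulting sequence of length $n+2$ consists of $\pi_1,\pi_2$ followed by $\tilde\pi[k,z'']$. Therefore
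\[
h(\pi[k,z])\le c_1h(\pi[k,z'])+c_2e^{-\kappa}\,\mu_0K_{\pi_1}K_{\pi_2}F.
\]
By Lemma~\ref{lem:lipschitz} and $\lambda_n\le\lambda$, we have $F(w')\le e^{\lambda\|w'-w\|}F(w)$ on $\K$. Two updates move the iterate by at most $2r+\|Z_1\|+\|Z_2\|$. Gaussian concentration for the $1$-Lipschitz function $\|\cdot\|$ gives $\E e^{\lambda\|Z\|}\le e^{\lambda\sqrt d+\lambda^2/2}$. Hence $K_{\pi_1}K_{\pi_2}F\le e^\kappa F$, and
\[
h(\pi[k,z])\le c_1h(\pi[k,z'])+c_2h(\tilde\pi[k,z'']).
\]
This holds for every $\pi$ and all $z,z',z''\in\Z$. Maximize over $z$, minimize over $z'$ and $z''$, and take expectations. We obtain $U_k\le(c_1+c_2)V_k$. \qed

\section{Proof of Lemma~\ref{lem:lower}}
\label{app:lower}

\paragraph{Part (i).}
Use the walk on $[0,R]$ started at $0$, with drift $-r$ for the records of $D'$, and take $F(w)=e^{2rw}$. Since $\E e^{2r(Z-r)}=1$, Lemma~\ref{lem:walk} gives
\[
p'=1+\int_0^R2re^{2ru}\,\P(w_n\ge u)\,du\le1+2rR\le3rR.
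\]
Let $J=\lfloor(R/r-1)/2\rfloor$. Then $J\ge R/(5r)$, $2J-1\le n$ and $(2J-1)r\le R-2r$.

Place the record with drift $+r$ at a lag $k\le J$. For $J\le j\le2J-1$, let $T_1,\dots,T_j$ be the forward partial sums of $Z_t-r$ over the last $j$ steps. Let $G_j$ be the event that $w_{n-j}=0$ and $0<T_i\le R-2r$ for all $i\le j$. On $G_j$ the projection is inactive after time $n-j$, the last visit to $0$ occurs at time $n-j$, and $w_n=T_j+2r$. In particular the events $G_j$ are disjoint. Weighting by $e^{2rT_j}$ changes the law of the increments from $N(-r,1)$ to $N(r,1)$. Writing $\tilde\P$ for the new law, we get
\[
p_k\ge e^{4r^2}\sum_{j=J}^{2J-1}\P(w_{n-j}=0)\;\tilde\P(0<T_i\le R-2r\text{ for all }i\le j).
\]
Put $\varrho=\sum_{i\ge1}Q(r\sqrt i)$. As $r\ge2$, we have $\varrho\le\frac12\sum_{i\ge1}e^{-2i}<0.08$. Lemma~\ref{lem:walk} and a union bound give $\P(w_{n-j}=0)\ge1-\varrho$. Under $\tilde\P$, the event $T_j\le jr$ has probability $1/2$. Outside an event of probability at most $2\varrho$, we also have $0<T_i\le T_j$ for all $1\le i\le j$. Each summand is therefore at least $(1-\varrho)(\frac12-2\varrho)>\frac14$. Thus
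\[
\frac{p_k}{p'}-1\ge\frac{Je^{4r^2}}{12rR}-1\ge\frac{e^{4r^2}}{60r^2}-1\ge\frac{e^{4r^2}}{80r^2}.
\]
Now apply \eqref{eq:lower} and $J\ge R/(5r)$.

\paragraph{Part (ii).}
Let $\K=[0,R/\sqrt d]^d$, $w_0=0$ and $s=r/\sqrt d$. Use two records, whose drifts are $\pm s(1,\dots,1)$. Given the order, the coordinates are independent clamped walks. Let $\A$ consist of the vertex opposite to $0$. Its indicator is nondecreasing in each coordinate, so the argument for \eqref{eq:lower} applies when all records of $D'$ have the negative drift.

Suppose that a coordinate of $w_{n-1}$ is at distance $u\ge0$ from its upper endpoint. It reaches that endpoint with probability $Q(u-s)$ under the positive drift, and $Q(u+s)$ under the negative one. For $y\ge0$, the normal hazard rate satisfies $-Q'(y)/Q(y)\ge\max\{y,\sqrt{2/\pi}\}\ge y/2+1/4$. Hence
\[
\log\frac{Q(u-s)}{Q(u+s)}\ge\int_u^{u+s}\Big(\frac y2+\frac14\Big)dy\ge\frac{s^2+s}4.
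\]
Multiplying over the coordinates gives $p_1/p'\ge e^{(r^2+r\sqrt d)/4}$. Apply \eqref{eq:lower} with $J=1$.

\paragraph{Part (iii).}
In the same example, compare the dataset of $n$ positive records with the dataset of $n$ negative records. For one coordinate, let $T$ be the first time at which the backward sums $S_j$ leave $[0,R/\sqrt d)$. By Lemma~\ref{lem:walk}, this coordinate ends at its upper endpoint exactly when $T\le n$ and $S_T\ge R/\sqrt d$. On that event, the likelihood ratio of the increments up to the stopping time $T$ is $e^{2sS_T}\ge e^{2rR/d}$. So the two probabilities of $\A$, which are positive, have ratio at least $e^{2rR}$. Changing the $n$ records one at a time bounds this ratio by $e^{n\eopt}$. \qed

\section{Proof of Theorem~\ref{thm:delta}}
\label{app:delta}

Throughout, $r^2/n=e^{-t}$, and $t$ is large in terms of $\epsilon$ only.

\paragraph{Upper bound.}
Fix an event $\A$. Put $\delta_0=1/(e^{2t}-1)$ and $F=\delta_0+\mathbf 1_\A$, so that $\log F$ has oscillation at most $2t$. Take $h=\E F(w_n)$. Condition on the state before lag $k$, and apply \eqref{eq:pabi} and Lemma~\ref{lem:ratio}. This gives $U_k\le e^{u_k}V_k$ with $u_k=4r\sqrt{t/k}$.

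Let $k_0=\lfloor256r^2/t\rfloor$, which is at most $n/2$. For $k>k_0$ we have $u_k\le t/4$. For $k>n/2$ we have $u_k\le4\sqrt{2t}\,e^{-t/2}\le\log2$. Also $\sum_{k\le n}u_k\le8n\sqrt t\,e^{-t/2}$. By \eqref{eq:phi},
\[
\sum_{k=k_0+1}^n\phi_\epsilon(u_k)\le8n\sqrt t\,e^{-t/4}-(e^\epsilon-1)\frac n4\le0.
\]
Apply Lemma~\ref{lem:shuffle} to these lags and subtract the constant $\delta_0$ from $h$. Each of the other $k_0$ lags contributes at most $1/n$. We obtain
\[
\dopt(\epsilon)\le\frac{k_0}n+(e^\epsilon-1)\delta_0\le\frac{257e^{-t}}t.
\]

\paragraph{Lower bound.}
Use the walk on $[0,R]$ started at $0$, where $R\ge r$, and the event $\A=[r/2,R]$. Put $\tau=4t/r$. Let all records of $D'$ have drift $-2\tau$, and replace one of them by the drift $+r$ to form $D$. For both noises the assumptions give $r^2\ge32t$, so $2\tau\le r$ and these drifts are allowed.

We have $\E e^{\tau Z}\le e^{2\tau^2}$. For Laplace noise this uses $\tau\le1/2$. By Lemma~\ref{lem:walk}, the probability of $\A$ under $D'$ is at most $e^{-\tau r/2}=e^{-2t}$.

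Let $k_1=\lfloor r^2/(32t)\rfloor$, so that $r^2/(64t)\le k_1\le n$. Suppose that the record with drift $+r$ has lag $k\le k_1$. Then $2\tau k\le r/4$. The noise has variance at most $2$. By Kolmogorov's inequality, the first $k$ backward partial sums of the noise all lie in $[-r/4,r/4]$ with probability at least $1-32k/r^2\ge1/2$. On that event, $S_i\ge-r/2\ge r/2-R$ for $i<k$, and $S_k\ge r/2$. Lemma~\ref{lem:walk} then gives $w_n\in\A$. Consequently,
\[
\dopt(\epsilon)\ge\frac{k_1}{2n}-e^{\epsilon-2t}\ge\frac{e^{-t}}{128t}-e^{\epsilon-2t}\ge\frac{e^{-t}}{256t}.
\]
This completes the proof. \qed

\end{document}
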